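# The Least Trimmed Quantile Regression with an Estimated Quantile Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

With identically distributed unimodal errors, the least trimmed quantile regression estimates the same slopes at every quantile level, so the level acts as a tuning constant. We ask what happens when it is estimated together with the coefficients by trimmed asymmetric Laplace likelihood. The resulting estimator keeps the maximal breakdown point and selects its own rate of convergence. For a positive, continuous and strictly unimodal error density, the estimated level stays away from 0 and 1 and the slopes are $\sqrt n$-consistent. If the density jumps at zero, decreases to the right of zero and is low enough to the left, the level tends to 0 and all coefficients, including the intercept, are estimated at rate $n$, also under heteroscedasticity. If such a jump in a homoscedastic unimodal density is blurred by normal noise with standard deviation $\sigma\in[0,1]$, the error of the slopes is of order $1/n+\sqrt{\sigma/n}$ uniformly in $\sigma$. This order cannot be improved even when the error distribution is known. The asymptotic results assume a fixed trimming proportion and a fixed number of regressors with finite third moments.

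*Key words:* Least trimmed quantile regression, Trimmed likelihood, Breakdown point, Adaptive estimation, Frontier regression

## 1. Introduction

We work with the linear model

$$y_i=x_i^T\beta^0+\varepsilon_i=\alpha^0+z_i^Tb^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i^T=(1,z_i^T)\in\mathbb R^p$, $p\ge2$, and $\beta=(\alpha,b^T)^T$ consists of an intercept and slopes. Let $r_i(\beta)=y_i-x_i^T\beta$, and let $\rho_\tau(r)=\tau r_++(1-\tau)r_-$ be the loss of Koenker and Bassett (1978), with $r_\pm=\max(\pm r,0)$. The least trimmed quantile regression (LTQR) estimator of Neykov et al. (2012) is

$$\hat\beta(\tau)=\arg\min_\beta\ \min_{|I|=k}\ \sum_{i\in I}\rho_\tau(r_i(\beta)),\qquad 0<\tau<1,\tag{2}$$

where $I$ runs over subsets of $\{1,\dots,n\}$. For $\tau=1/2$ it is the least trimmed absolute deviations (LTA) estimator (Tableman, 1994; Hawkins and Olive, 1999).

Neykov et al. (2012) show that the breakdown point (BDP) of (2) does not depend on $\tau$. They also show that, for identically distributed unimodal errors, every $\hat\beta(\tau)$ is consistent for the same slopes $b^0$, while its intercept does not estimate the $\tau$th quantile. Thus $\tau$ affects neither the BDP nor the slopes being estimated, and one may ask whether the data can choose it. There is a canonical way to let them, because $\tau$ is the skewness parameter of the asymmetric Laplace law underlying (2). Without trimming, its maximum likelihood estimation was studied by Kotz et al. (2002) and Bera et al. (2016). The trimmed version, in the sense of Vandev and Neykov (1998), does not seem to have been considered.

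One might expect such a choice to alter only the asymptotic variance. We show that it alters the rate of convergence. For continuous unimodal errors the estimated level avoids the endpoints, and the rate is $\sqrt n$. At a frontier, where the error density has a sufficiently large jump, the level goes to an endpoint, the intercept becomes identified, and the rate is $n$. In the stochastic frontier model of Aigner et al. (1977) with noise level $\sigma\to0$ and $n\sigma\to\infty$, the estimated level is asymptotically proportional to $\sigma$. This yields the optimal rate for the slopes throughout the transition.

The rate $n$ at a frontier is classical for the envelope fit (Smith, 1994) and for parametric likelihood procedures (Chernozhukov and Hong, 2004). However, one observation on the wrong side can ruin the envelope. Frontiers observed with vanishing noise were studied by Hall and Simar (2002). The $\rho$-estimators of Baraud et al. (2017) are robust and nearly rate-optimal when a model for the error density is supplied. Among high-breakdown methods, the least median of squares has a discontinuous criterion, but its rate for smooth errors is only $n^{1/3}$ (Kim and Pollard, 1990).

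Adaptation to an unknown error law has recently been obtained by choosing the exponent of an $L_\gamma$ loss (Kao et al., 2024) or a general convex loss (Feng et al., 2026). Such losses are vulnerable to a single leverage point. Closest to our rate results are Compton and Valiant (2025). They attain the two-point testing rate, up to logarithmic factors, for the location of centred mixtures of symmetric log-concave densities, and they point out the order $\sqrt{\sigma/n}$ for a uniform density blurred by normal noise. Compton and Schramm (2026) study adaptive regression, in particular with symmetric log-concave errors. Our results are asymptotic and concern one type of singularity. In return they need no symmetry, log-concavity or moments of the errors, lose no logarithms, and hold for an estimator with the maximal BDP whose only tuning constant is $k$.

Section 2 defines the estimator and gives its BDP. Sections 3 and 4 treat continuous densities and frontiers, and Section 5 the transition between them. Examples and conclusions follow in Sections 6 and 7. All proofs are collected at the end.

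## 2. The Self-Tuned LTQR Estimator

For $\tau\in[0,1]$ put

$$\ell_\tau(r)=\frac{r_+}{1-\tau}+\frac{r_-}{\tau},\tag{3}$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. For $0<\tau<1$ this is $\rho_\tau(r)/\{\tau(1-\tau)\}$. For every $\tau$, the set $\{\ell_\tau\le v\}$ is the interval $[-\tau v,(1-\tau)v]$ of length $v$. The asymmetric Laplace density with scale $\nu$ is $\nu^{-1}\exp\{-\ell_\tau(r)/\nu\}$. Profiling $\nu$ out of the trimmed likelihood gives the *self-tuned LTQR estimator*

$$(\hat\beta,\hat\tau)=\arg\min_{\beta\in\mathbb R^p,\ \tau\in[0,1]}Q_n(\beta,\tau),\qquad Q_n(\beta,\tau)=\frac1n\min_{|I|=k}\sum_{i\in I}\ell_\tau(r_i(\beta)).\tag{4}$$

Our results hold for any choice of global minimizer. The definition is regression, affine and scale equivariant, and $\hat\beta$ solves (2) at the level $\hat\tau$ whenever $0<\hat\tau<1$.

For given $I$ and $\beta$, let $S_\pm=\sum_{i\in I}r_i(\beta)_\pm$. Then

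$$\min_\tau\sum_{i\in I}\ell_\tau(r_i(\beta))=\big(\sqrt{S_+}+\sqrt{S_-}\big)^2,\quad\text{attained at}\quad\tau=\frac{\sqrt{S_-}}{\sqrt{S_+}+\sqrt{S_-}}.\tag{5}$$

The function $\sqrt{S_+}+\sqrt{S_-}$ is concave and nonnegative on each polyhedron on which the residuals keep their signs. Hence a minimizer exists, and for a design of full rank one is found among the exact fits to $p$ observations. As for LTA, enumerating these fits solves (4) exactly. For an approximate solution, the update (5) can be inserted into the concentration steps of Neykov et al. (2012).

Let $\mathcal N(X)$ be the largest number of the $x_i$ that lie in a proper linear subspace of $\mathbb R^p$.

**Theorem 1.** *Let $k>\mathcal N(X)$. If at most $\min\{n-k,\,k-\mathcal N(X)-1\}$ observations are replaced arbitrarily, all minimizers of (4) stay in a bounded set. For $k=\lfloor(n+\mathcal N(X)+1)/2\rfloor$, this number is $\lfloor(n-\mathcal N(X)-1)/2\rfloor$.*

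This is the guarantee known for a fixed level, and the last number is the largest possible for a regression equivariant estimator (Müller, 1995).

## 3. Continuous error densities

The following assumption is used in all asymptotic results.

**Assumption D.** For each $n$, the pairs $(z_i,\varepsilon_i)$ are independent and identically distributed. The law of $z_i$ does not depend on $n$, $E\|z_i\|^3<\infty$, and $\Sigma=\operatorname{var}(z_i)$ is nonsingular. The trimming constant satisfies $k/n\to\lambda\in(0,1)$.

**Assumption F.** The errors are independent of the regressors. Their densities $f_n$ converge uniformly to a density $f$ that is continuous, positive, strictly increasing to the left of its mode and strictly decreasing to the right of it.

The main case is $f_n=f$. Dependence on $n$ is allowed for use in Section 5.

Let $G_{\mu,\tau}$ be the distribution function of $\ell_\tau(\varepsilon-\mu)$ when $\varepsilon$ has density $f$, and define

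$$q(\tau)=\min_\mu\int_0^\lambda G_{\mu,\tau}^{-1}(u)\,du,\qquad\mathcal T=\arg\min_{\tau\in[0,1]}q(\tau).$$

We shall see that the first minimum is attained at a unique point $\mu_\tau$. Put $w_\tau=G_{\mu_\tau,\tau}^{-1}(\lambda)$ and, for $0<\tau<1$,

$$V_\tau=\frac{\lambda\tau(1-\tau)}{D_\tau^2},\qquad D_\tau=f(\mu_\tau)-\tau f(\mu_\tau+(1-\tau)w_\tau)-(1-\tau)f(\mu_\tau-\tau w_\tau).\tag{6}$$

**Theorem 2.** *Let Assumptions D and F hold. Then $D_\tau>0$ for $0<\tau<1$, and the following is true.*

*(i) $\mathcal T$ is a nonempty compact subset of $(0,1)$, the distance from $\hat\tau$ to $\mathcal T$ tends to zero in probability, and $\hat b-b^0=O_P(n^{-1/2})$.*

*(ii) If $\mathcal T=\{\tau^*\}$, then $\hat\alpha\to\alpha^0+\mu_{\tau^*}$ in probability and $\sqrt n(\hat b-b^0)\to N(0,V_{\tau^*}\Sigma^{-1})$ in distribution. The slopes of (2) at a fixed level $\tau$ have the limit $N(0,V_\tau\Sigma^{-1})$, and for $\tau=\tau^*$ they differ from $\hat b$ by $o_P(n^{-1/2})$.*

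*(iii) If $f(t)=f_0(\ell_{\tau^*}(t-t_0))$ for some $\tau^*\in(0,1)$, $t_0\in\mathbb R$ and strictly decreasing $f_0$, then $\mathcal T=\{\tau^*\}$, and $\mu_{\tau^*}=t_0$ is the $\tau^*$th quantile of $f$.*

Part (i) holds however skewed $f$ may be: continuity alone keeps the estimator away from the endpoints, where its criterion becomes discontinuous. Part (iii) includes all symmetric densities satisfying Assumption F. For these, $\hat b$ is asymptotically equivalent to LTA, so estimating the level costs nothing to first order.

## 4. Errors with a frontier

We now allow the error distribution to depend on the regressors.

**Assumption B.** The law of $(z_i,\varepsilon_i)$ does not depend on $n$, and $\varepsilon_i$ has a conditional density $f(t|x)$ bounded uniformly in $(t,x)$. There is $W>0$ with $P(0\le\varepsilon_i\le W)>\lambda$ such that, for almost every $x$, the function $f(\cdot|x)$ is strictly decreasing on $[0,W]$, and $f(t|x)\le f(W|x)$ for $t\notin[0,W]$.

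The assumption forces an upward jump at zero. It holds for nonnegative errors with uniformly bounded, strictly decreasing conditional densities, in which case $x^T\beta^0$ is the conditional quantile of level 0. It also permits a fixed proportion of the observations to fall below the frontier.

**Theorem 3.** *Let Assumptions D and B hold. There is $\delta_0>0$ such that, if at most $m=m_n\le\delta_0n$ observations are replaced by arbitrary points, then*

$$\|\hat\beta-\beta^0\|+\hat\tau=O_P\Big(\frac{m+1}{n}\Big)$$

*uniformly in the replacements, which may depend on the sample and may be leverage points.*

In particular, the intercept is estimated at rate $n$, and a bounded number of gross outliers does not change this rate. Changing the sign of the responses gives the same result for an upper frontier, with $1-\hat\tau$ in place of $\hat\tau$.

## 5. The transition between the two rates

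Theorems 2 and 3 would be compatible with poor behaviour near a frontier model, where the density is continuous but steep. The next result rules this out for normally blurred frontiers.

**Assumption N.** The errors are $\varepsilon_i=u_i+\sigma_n\xi_i$, where $z_i,u_i,\xi_i$ are independent, $\xi_i$ is standard normal and $\sigma_n\in[0,1]$. The density $g$ of $u_i$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $[0,\infty)$. For some $W$ with $\int_0^Wg>\lambda$, it is continuous and strictly decreasing on $[0,W]$, and $g(0-)\le g(W)$.

The exponential and half-normal models of Aigner et al. (1977) are included. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $g_+=g(0)$, $g_-=g(0-)$ and $\Gamma(t)=g_-+(g_+-g_-)\Phi(t)$, and define $\omega$ by $\int_0^\omega g=\lambda$. The limit is described by the solution $(a,s)$ of

$$\int_0^\omega\{g(v)-\Gamma(a-sv)\}\,dv=0,\qquad\int_0^\omega v\{g(v)-\Gamma(a-sv)\}\,dv=0.\tag{7}$$

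**Theorem 4.** *Let Assumptions D and N hold.*

*(i) For every sequence $\sigma_n\in[0,1]$,*

$$\hat b-b^0=O_P\Big(\frac1n+\sqrt{\frac{\sigma_n}{n}}\Big).$$

*(ii) The system (7) has a unique solution, and $s>0$. If $\sigma_n\to0$ and $n\sigma_n\to\infty$, then $\hat\tau/\sigma_n\to s$ and $(\hat\alpha-\alpha^0)/\sigma_n\to a$ in probability, and*

$$\sqrt{\frac n{\sigma_n}}\,(\hat b-b^0)\to N(0,V\Sigma^{-1}),\qquad V=\frac{\lambda s}{\{\Gamma(a)-\Gamma(a-s\omega)\}^2},\tag{8}$$

*in distribution.*

No fixed level $\tau\in(0,1)$ behaves in this way. For any $\sigma>0$, formula (6) gives $V_\tau\ge\lambda\tau(1-\tau)/g_+^2$, which does not vanish as $\sigma\to0$. The rates in Theorems 3 and 4 are the best possible.

**Theorem 5.** *Let Assumptions D and N hold. There is $c>0$ with the following property. For all $n$, $\sigma_n\in[0,1]$ and $m\ge0$, and every estimator $\tilde b$, which may use $g$, $\sigma_n$ and $\alpha^0$, there is $b^0$ such that, with probability at least $1/4$, some replacement of at most $m$ observations gives*

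$$\|\tilde b-b^0\|\ge c\Big(\frac{m+1}{n}+\sqrt{\frac{\sigma_n}{n}}\Big).$$

The case $\sigma_n=0$ matches Theorem 3, and the case $m=0$ matches Theorem 4.

## 6. Examples

The numbers in this section are approximate evaluations of the formulas above, not simulation results.

### 6.1. A contaminated frontier

Let the errors be standard exponential with probability $0.8$ and standard Cauchy with probability $0.2$. One observation in ten then lies below the frontier, so the envelope fit is inconsistent. With $W=2$ we have $g(W)\approx0.121$, $g(0-)\approx0.064$ and $\int_0^Wg\approx0.762$. Thus, for every $\lambda\le3/4$, Theorem 3 shows that the intercept and the slopes are estimated at rate $n$. A fixed proportion of diffuse outliers of this kind leaves the rate unchanged.

### 6.2. The normal–exponential model

For standard exponential $u_i$, the error density is $e^{\sigma^2/2-t}\Phi(t/\sigma-\sigma)$. Its Fisher information $I_\sigma$ for location satisfies

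$$\sigma I_\sigma=e^{-\sigma^2/2}\int e^{-\sigma t}\frac{\phi(t)^2}{\Phi(t)}\,dt-\sigma\ \longrightarrow\ \int\frac{\phi^2}{\Phi}\approx0.903\qquad(\sigma\to0).$$

The efficiency in (8), relative to the information bound for known $g$ and $\sigma$, is therefore about $1/(0.903\,V)$. The table also shows the efficiency $1/V_{1/2}$ for standard normal errors.

| $\lambda$ | $a$ | $s$ | $V$ | Efficiency near the frontier | Efficiency for normal errors |
|---|---|---|---|---|---|
| 1/2 | 1.44 | 2.30 | 4.9 | 0.23 | 0.05 |
| 3/4 | 1.13 | 1.46 | 2.3 | 0.47 | 0.20 |

The estimator inherits the low efficiency of LTA for normal errors. Near the frontier it keeps a positive efficiency, while that of every fixed level in $(0,1)$ tends to zero with $\sigma$.

## 7. Summary and conclusions

Estimating the level of LTQR by trimmed likelihood adds no tuning constant and preserves the maximal BDP. Under the stated conditions, the estimator is $\sqrt n$-consistent for the slopes with continuous unimodal errors, $n$-consistent for all coefficients at a frontier, and rate-optimal for the slopes at normally blurred frontiers.

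We have not derived a limit law for bounded $n\sigma_n$. We also make no claim for jumps too small for Assumption B, or for other singularities of the error density.

## Proofs

By equivariance we take $\beta^0=0$ and, for the asymptotic results, $Ez=0$. Recentring changes the error of the intercept by a linear function of the error of the slopes, which affects none of the statements. Write $\theta=(\beta,\tau)$, $\lambda_n=k/n$ and $\chi=1+\|z\|$. Let $P_n$ be the empirical measure and $P$ the law of one observation. Constants $C$ do not depend on $n$. Define

$$A_{\theta,v}=\{(z,y):-\tau v\le y-x^T\beta\le(1-\tau)v\},\qquad T_{\theta,w}=\int_0^w1_{A_{\theta,v}}\,dv=\big(w-\ell_\tau(y-x^T\beta)\big)_+.$$

Let $w_n(\theta)$ be the $k$th smallest of the losses $\ell_\tau(r_i(\beta))$, and let $\hat w=w_n(\hat\theta)$. The usual variational formula for a sum of order statistics (cf. Rockafellar and Uryasev, 2000) reads

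$$Q_n(\theta)=\sup_{w\ge0}\{\lambda_nw-P_nT_{\theta,w}\}.\tag{9}$$

The expression in braces is concave with right derivative $\lambda_n-P_nA_{\theta,w}$, and the supremum is attained at $w_n(\theta)$ when this is finite. For any $\theta'$ with $w'=w_n(\theta')<\infty$, the inequality $Q_n(\hat\theta)\le Q_n(\theta')$ therefore gives

$$P_nT_{\hat\theta,w'}\ge P_nT_{\theta',w'}.\tag{10}$$

Every class of functions $\zeta$ used below is piecewise affine in $(z,y)$, with the pieces cut out by a bounded number of half-spaces. It is thus a VC-subgraph class with index depending only on $p$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.17). By their Theorems 2.6.7 and 2.14.1, for any envelope $\bar\zeta$ of the class,

$$E\sup_\zeta|(P_n-P)\zeta|\le Cn^{-1/2}(P\bar\zeta^2)^{1/2}.\tag{11}$$

In particular, $\sup_{\theta,v}|(P_n-P)A_{\theta,v}|=O_P(n^{-1/2})$.

For fixed $W$, let $Z_n(\delta)$ be the supremum of $|(P_n-P)(T_{\theta,w}-T_{0,w})|$ over $\|\theta\|\le\delta$ and $w\le W$. The indicators of $A_{\theta,v}$ and $A_{0,v}$ can differ only if $|\varepsilon|\le C\delta\chi$ or $|\varepsilon-v|\le C\delta\chi$. Hence $W1\{|\varepsilon|\le C\delta\chi\}+\min(W,2C\delta\chi)$ is an envelope. If the conditional error densities are uniformly bounded, its second moment is at most $C\delta$, so

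$$EZ_n(\delta)\le C\sqrt{\delta/n},\qquad Z_n(\infty)=O_P(n^{-1/2}).\tag{12}$$

We need one lemma on the estimating equation. Put

$$\psi_{\alpha,\tau,w}(e)=\tau1\{\alpha<e\le\alpha+(1-\tau)w\}-(1-\tau)1\{\alpha-\tau w\le e<\alpha\}.$$

For errors with density $f_n$, define

$$\hat D(d)=f_n(\hat\alpha+d)-\hat\tau f_n(\hat\alpha+(1-\hat\tau)\hat w+d)-(1-\hat\tau)f_n(\hat\alpha-\hat\tau\hat w+d)$$

and $\hat J=E[zz^T\int_0^1\hat D(tz^T\hat b)\,dt]$, where the expectation is over $z$ only.

**Lemma 1.** *Let Assumption D hold, let the errors be independent of the regressors with uniformly bounded densities $f_n$, and let $0<\hat\tau<1$ with probability tending to one.*

*(a) $\hat J\hat b=O_P(n^{-1/2})$.*

*(b) Let $\kappa_n\in(0,1]$ with $n\kappa_n\to\infty$. Let $\alpha_n$, $\tau_n\in[0,1]$ and $w$ be constants with $|\alpha_n|+\tau_n=O(\kappa_n)$. Suppose that $|\hat\alpha-\alpha_n|+|\hat\tau-\tau_n|+\|\hat b\|=o_P(\kappa_n)$ and $\hat w=w+o_P(1)$. Then, with $\psi_n=\psi_{\alpha_n,\tau_n,w}$,*

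$$\hat J\hat b=P_n[z\psi_n(\varepsilon)]+o_P\big(\sqrt{\kappa_n/n}\big).$$

*If also $E\psi_n(\varepsilon)^2/\kappa_n\to V_0$, then $\sqrt{n/\kappa_n}\,\hat J\hat b\to N(0,V_0\Sigma)$.*

*Proof.* Let $\hat\zeta(z,\varepsilon)=z\psi_{\hat\alpha,\hat\tau,\hat w}(\varepsilon-z^T\hat b)$. The optimal subset contains all observations with loss below $\hat w$ and none with loss above it, and $\hat\beta$ is a regression quantile of this subset. Almost surely no hyperplane $y=x^T\beta$ contains more than $p$ observations. The subgradient condition thus gives

$$n\|P_n\hat\zeta\|\le2p\max{}'\|z_i\|+p\hat\tau\max_i\|z_i\|,\tag{13}$$

where $\max'$ is over the observations with residual $0$ or $-\hat\tau\hat w$. The last term accounts for those with residual $(1-\hat\tau)\hat w$.

The function $d\mapsto E\psi_{\hat\alpha,\hat\tau,\hat w}(\varepsilon-d)$ is absolutely continuous with derivative $-\hat D(d)$. Since $Ez=0$, we get $P\hat\zeta=-\hat J\hat b$, that is,

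$$\hat J\hat b=(P_n-P)\hat\zeta-P_n\hat\zeta.$$

Part (a) follows from (11) with envelope $\|z\|$, from (13), and from $\max_i\|z_i\|=o_P(\sqrt n)$.

In (b), the last term of (13) is $o_P(\sqrt{n\kappa_n})$. With probability tending to one, the observations in $\max'$ satisfy $|\varepsilon_i|\le C\kappa_n\chi_i$. For $\eta>0$, the expected number of observations with this property and $\|z_i\|>\eta\sqrt{n\kappa_n}$ is at most $C\eta^{-2}E[\chi^31\{\chi>\eta\sqrt{n\kappa_n}\}]$, which tends to zero. Hence $P_n\hat\zeta=o_P(\sqrt{\kappa_n/n})$.

Next let $|\alpha-\alpha_n|+|\tau-\tau_n|+\|b\|\le\delta\kappa_n$ and $|w'-w|\le\delta\le1$. With $L_n=\alpha_n-\tau_nw$ and $U_n=L_n+w$, the difference $|\psi_{\alpha,\tau,w'}(\varepsilon-z^Tb)-\psi_n(\varepsilon)|$ is at most

$$\delta\kappa_n+1\{|\varepsilon-\alpha_n|\le C\delta\kappa_n\chi\}+1\{|\varepsilon-L_n|\le C\delta\kappa_n\chi\}+\tau_n1\{|\varepsilon-U_n|\le C\delta\chi\}.$$

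After multiplication by $\|z\|$, this has second moment at most $C\delta\kappa_nE\chi^3$. As $\delta$ is arbitrary, (11) gives $(P_n-P)(\hat\zeta-z\psi_n)=o_P(\sqrt{\kappa_n/n})$. Since $P[z\psi_n]=0$, the expansion follows. The normal limit is Lyapunov's theorem, because $|\psi_n|\le1$ and $n\kappa_n\to\infty$. □

**Proof of Theorem 1:** At least $k$ original observations remain, so $nQ_n(\hat\theta)\le nQ_n(0,1/2)\le2k\max_i|y_i|$, with the maximum over the original sample. Since $\ell_\tau(r)\ge|r|$ for every $\tau$, all retained residuals obey this bound. At least $\mathcal N(X)+1$ retained observations are original, and their $x_i$ span $\mathbb R^p$. There are finitely many such subsets, so $\hat\beta$ is bounded. □

**Proof of Theorem 2:** Let $F$ be the distribution function of $f$, let $P^f$ be the law of an observation with this error density, and put

$$M_\tau(\mu,w)=\int_0^w\{F(\mu+(1-\tau)v)-F(\mu-\tau v)\}\,dv.$$

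Then $P^fT_{\theta,w}=EM_\tau(x^T\beta,w)$. The population criterion is $Q(\theta)=\sup_w\{\lambda w-P^fT_{\theta,w}\}$, which for $\beta=(\mu,0)$ equals $\int_0^\lambda G_{\mu,\tau}^{-1}$.

*Step 1: a fixed level.* Fix $w>0$, and write $L=\mu-\tau w$ and $U=L+w$. The derivative $\partial_\mu M_\tau$ is $w$ times the average of $f$ over $[\mu,U]$ minus its average over $[L,\mu]$. Suppose that it vanishes, and call the common average $c$.

If $0<\tau<1$, then $f$ takes values above and below $c$ on both intervals. By unimodality, $f(\mu)>c>\max\{f(L),f(U)\}$. Hence

$$\tau(1-\tau)\,\partial_\mu^2M_\tau=-\{f(\mu)-\tau f(U)-(1-\tau)f(L)\}<0.$$

If $\tau=0$, then $f(\mu)=c$ is the average of $f$ over $[\mu,\mu+w]$. So $\mu$ lies strictly to the left of the mode, and for some $v_0\in(0,w)$,

$$f(\mu+v)>f(\mu)\ \text{ for }0<v<v_0,\qquad f(\mu+v)<f(\mu)\ \text{ for }v_0<v\le w.\tag{14}$$

Thus $\partial_\mu M_0=F(\mu+w)-F(\mu)-wf(\mu)$ is strictly decreasing near this zero. The case $\tau=1$ is symmetric.

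In all cases $\partial_\mu M_\tau$ is strictly decreasing near each of its zeros, so it has at most one. As $M_\tau$ is positive and vanishes at $\mu=\pm\infty$, it has a unique maximizer $\mu(w)$, which is continuous in $w$. The probability $F(U)-F(L)$ at $\mu(w)$ lies between $\max_\mu M_\tau(\mu,w)/w$ and $w\max f$. It therefore tends to 0 as $w\to0$ and to 1 as $w\to\infty$, and equals $\lambda$ at some $w_\tau$. With $\mu_\tau=\mu(w_\tau)$, we obtain $Q((\mu_\tau,0),\tau)=\lambda w_\tau-M_\tau(\mu_\tau,w_\tau)$ and

$$Q(\beta,\tau)\ge Q((\mu_\tau,0),\tau)+E\{M_\tau(\mu_\tau,w_\tau)-M_\tau(x^T\beta,w_\tau)\}.\tag{15}$$

So $(\mu_\tau,0)$ is the unique minimizer of $Q(\cdot,\tau)$, the minimum is $q(\tau)$, and the notation agrees with Section 3. We have also shown that $D_\tau>0$ and $F(\mu_\tau)-F(\mu_\tau-\tau w_\tau)=\tau\lambda$ for $0<\tau<1$.

*Step 2: the endpoints are not optimal.* For small $\tau>0$, let $w(\tau)=G_{\mu_0,\tau}^{-1}(\lambda)$, so that $w(\tau)\to w_0$ as $\tau\to0$. We have $q(0)\ge\lambda w(\tau)-M_0(\mu_0,w(\tau))$ and $q(\tau)\le\lambda w(\tau)-M_\tau(\mu_0,w(\tau))$. Subtracting, and differentiating $M_\tau$ in $\tau$, gives

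$$q(0)-q(\tau)\ge\tau\int_0^{w_0}v\{f(\mu_0)-f(\mu_0+v)\}\,dv+o(\tau).$$

The expression in braces has integral zero, so the factor $v$ may be replaced by $v-v_0$. By (14) the integral is then positive. Thus $0\notin\mathcal T$, and likewise $1\notin\mathcal T$.

*Step 3: consistency.* By (11) and Scheffé's lemma, $\sup_{\theta,v}|P_nA_{\theta,v}-P^fA_{\theta,v}|\to0$ in probability. It suffices to argue along sequences of samples for which this supremum tends to zero.

For each $\tau'$, we have $w_n((\mu_{\tau'},0),\tau')\to w_{\tau'}$ and hence $Q_n((\mu_{\tau'},0),\tau')\to q(\tau')$. Therefore $\limsup Q_n(\hat\theta)\le\inf q$. Take a subsequence with $\hat\tau\to\tau$. Since $M_\tau(\mu,w)$ is Lipschitz in $\tau$ uniformly in $\mu$, formula (9) with $w=w_\tau$ gives

$$Q_n(\hat\theta)\ge q(\tau)+E\{M_\tau(\mu_\tau,w_\tau)-M_\tau(x^T\hat\beta,w_\tau)\}-o(1).$$

So $\tau\in\mathcal T$ and the expectation tends to zero. The maximum of $M_\tau(\cdot,w_\tau)$ is well separated, so $x^T\hat\beta\to\mu_\tau$ in probability under the law of $x$. As $\Sigma$ is nonsingular, $\hat\beta\to(\mu_\tau,0)$. As $F$ is strictly increasing, $\hat w\to w_\tau$.

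The same argument with $P^f$ in place of $P_n$, applied to minimizing sequences of $Q$, shows that $\mathcal K=\{(\mu_\tau,\tau,w_\tau):\tau\in\mathcal T\}$ is nonempty and compact. We conclude that, in probability, $\hat b\to0$ and $(\hat\alpha,\hat\tau,\hat w)$ approaches $\mathcal K$.

*Step 4: rates.* The density $f$ is uniformly continuous and $f_n\to f$ uniformly, so $\hat J=\hat D(0)\Sigma+o_P(1)$. By Steps 1–3, $\hat D(0)$ is bounded away from zero with probability tending to one. Lemma 1(a) now proves (i).

For (ii), use Lemma 1(b) with $\kappa_n=1$. Here $\hat J\to D_{\tau^*}\Sigma$ and $E\psi_n^2\to\lambda\tau^*(1-\tau^*)$. Steps 3 and 4 apply equally when the level is held fixed, and at the level $\tau^*$ they give the same linear expansion.

In (iii), the interval $t_0+[-\tau^*v,(1-\tau^*)v]$ is the unique most probable interval of length $v$. Hence $M_\tau(\mu,w)<M_{\tau^*}(t_0,w)$ unless $(\mu,\tau)=(t_0,\tau^*)$. This gives $\mu_{\tau^*}=t_0$ and, for $\tau\ne\tau^*$,

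$$q(\tau)\ge\lambda w_{\tau^*}-M_\tau(\mu_\tau,w_{\tau^*})>q(\tau^*).$$

A change of variables on each side of $t_0$ shows that $F(t_0)=\tau^*$. □

**Proof of Theorem 3:** For $0<v<W$, put

$$\gamma(v,x)=\min\{f(v/2|x)-f(v|x),\ f(v|x)-f(W|x)\}>0.$$

We claim that, for every real $d$,

$$P(0\le\varepsilon\le v\,|\,x)-P(d\le\varepsilon\le d+v\,|\,x)\ge\gamma(v,x)\min(|d|,v/2).$$

If $d>0$, the shift removes $[0,\min(d,v))$ and adds a set of the same length on which the density is at most $f(v|x)$. If $d<0$, it removes a set of length $\min(|d|,v)$ on which the density is at least $f(v|x)$, and adds one on which the density is at most $f(W|x)$. In both cases the claim follows.

Choose $w_1\in(0,W)$ with $P(0\le\varepsilon\le w_1)<\lambda$. Taking $d=x^T\beta-\tau v$ and integrating gives, for $w\in[w_1,W]$,

$$P(T_{0,w}-T_{\theta,w})\ge\Delta(\theta):=E\int_0^{w_1}\gamma(v,x)\min(|x^T\beta-\tau v|,v/2)\,dv.$$

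The function $\Delta$ is continuous on $\mathbb R^{p+1}$. It is positive for $\theta\ne0$, because $\Sigma$ is nonsingular, and it satisfies $\Delta(t\theta)\ge\min(t,1)\Delta(\theta)$ for $t>0$. Hence $\Delta(\theta)\ge c\min(\|\theta\|,1)$ for some $c>0$.

Apply (10) to the corrupted sample with $\theta'=0$. If $\delta_0$ is small enough, then $w'\in[w_1,W]$ for all replacements, with probability tending to one. The replacements change the empirical mean of $T_{0,w'}-T_{\hat\theta,w'}$ by at most $2Wm/n$. With $Z_n$ computed from the original sample, we get

$$c\min(\|\hat\theta\|,1)\le2Wm/n+Z_n(\|\hat\theta\|).$$

Taking also $\delta_0<c/(4W)$, we see from (12) that $\|\hat\theta\|<1$ with probability tending to one.

Let $t_n=(m+1)/n$ and $2^{j-2}c\ge2W$. On this event, $2^{j-1}t_n<\|\hat\theta\|\le2^jt_n$ implies $Z_n(2^jt_n)\ge c2^{j-2}t_n$. By (12) and Markov's inequality, the latter has probability at most $C(2^jnt_n)^{-1/2}\le C2^{-j/2}$. Summing over $j\ge j_0$ and letting $j_0\to\infty$ proves the theorem. □

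**Proof of Theorem 4:** Write $\sigma=\sigma_n$, and let $f_\sigma\le g_+$ be the error density.

*Step 1: localization.* The level sets of $g$ are intervals, so the total variation distance between $g$ and its shift by $t$ is at most $g_+|t|$. The distance between $f_\sigma$ and $g$ is therefore at most $g_+\sigma$. We can thus couple the sample with one having error density $g$, so that the expected number of differing observations is at most $g_+n\sigma$. This number exceeds $\lfloor Rn\sigma\rfloor$ with probability at most $g_+/R$. Since $g$ satisfies Assumption B and $R$ is arbitrary, Theorem 3 gives

$$\|\hat\theta\|=O_P(\sigma+1/n)\qquad\text{whenever }\sigma\to0.\tag{16}$$

*Step 2: the limit criterion.* For $\eta=(h,t)\in\mathbb R^p\times\mathbb R$ and $w\le W$, define

$$\Psi(\eta,w)=\int_0^wE\Lambda_v(x^Th-tv)\,dv,\qquad\Lambda_v(d)=\int_0^d\{g(v)-\Gamma(r)\}\,dr.$$

Each $\Lambda_v$ is strictly concave. Since $\int_0^\infty(1-\Phi)<1$, it satisfies

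$$\Lambda_v(d)\le g_+-\min\{g_+-g(v),\ g(v)-g_-\}\,|d|,$$

and the minimum is positive for $0<v<W$. As $\Sigma$ is nonsingular, $\Psi(\cdot,\omega)$ is strictly concave and tends to $-\infty$ at infinity. It therefore has a unique maximizer $\eta^*$.

By Jensen's inequality and $Ez=0$, the slope part of $\eta^*$ is zero. So $\eta^*=((a,0),s)$, where $(a,s)$ is the unique solution of the first-order conditions (7). If $s\le0$, the function $g(v)-\Gamma(a-sv)$ would be strictly decreasing, and could not be orthogonal to both $1$ and $v$ on $[0,\omega]$. Hence $s>0$.

*Step 3: proof of (ii).* Let $\sigma\to0$ and $n\sigma\to\infty$. By (16), $\hat\eta=\hat\theta/\sigma$ is bounded in probability. For $t\ge0$ and $\sigma t\le1$,

$$\sigma^{-1}P(T_{\sigma\eta,w}-T_{0,w})=\int_0^wE\int_0^{x^Th-tv}\{f_\sigma(v+\sigma r)-f_\sigma(\sigma r)\}\,dr\,dv.$$

We have $f_\sigma(v+\sigma r)\to g(v)$ for $0<v<W$. Also $f_\sigma(\sigma r)=Eg(\sigma(r-\xi))\to\Gamma(r)$, and this convergence is locally uniform because the functions are uniformly Lipschitz in $r$. By dominated convergence, the displayed expression tends to $\Psi(\eta,w)$ uniformly for bounded $\eta$ and $w\le W$. By (12), replacing $P$ with $P_n$ changes it by $O_P((n\sigma)^{-1/2})=o_P(1)$, uniformly on the same sets.

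For any random $\theta_n\to0$ in probability, $P_nA_{\theta_n,v}\to\int_0^vg$ in probability. Hence $\hat w\to\omega$ and $w_n(\sigma\eta^*)\to\omega$. Now (10) with $\theta'=\sigma\eta^*$ yields $\Psi(\hat\eta,\omega)\ge\Psi(\eta^*,\omega)-o_P(1)$. Thus $\hat\eta\to\eta^*$ in probability, which proves the claims about $\hat\alpha$ and $\hat\tau$ and shows that $\hat b=o_P(\sigma)$.

Apply Lemma 1(b) with $\kappa_n=\sigma$, $\alpha_n=\sigma a$, $\tau_n=\sigma s$ and $w=\omega$. Dominated convergence gives $\hat J\to\{\Gamma(a)-\Gamma(a-s\omega)\}\Sigma$ in probability. By the first equation in (7),

$$\sigma^{-1}E\psi_n^2\to\int_{a-s\omega}^a\Gamma(r)\,dr=s\int_0^\omega\Gamma(a-sv)\,dv=s\lambda.$$

This proves (8).

*Step 4: proof of (i).* Every subsequence has a further subsequence along which one of three cases holds.

If $n\sigma_n$ is bounded, (16) gives the claim. If $\sigma_n\to0$ and $n\sigma_n\to\infty$, it follows from (ii). Finally, if $\sigma_n\to\sigma_\infty>0$, then $f_{\sigma_n}\to f_{\sigma_\infty}$ uniformly. The limit is unimodal, since convolution with a log-concave density preserves unimodality (Ibragimov, 1956). It is positive and real analytic, so it is constant on no interval. Assumption F therefore holds, and Theorem 2(i) applies. □

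**Proof of Theorem 5:** We use Le Cam's two-point method, with $b^0\in\{0,te\}$ for a fixed unit vector $e$. Suppose the two samples can be coupled so that, with probability at least $1/2$, they differ in at most $m$ observations. On that event the second sample is an admissible corruption of both, and the estimate computed from it is at distance at least $t/2$ from one of the two slopes. One of the two slopes thus has error at least $t/2$ with probability at least $1/4$. It remains to find such couplings for $t=c_1(m+1)/n$ and for $t=c_2\sqrt{\sigma/n}$.

The laws of one observation are at total variation distance at most $g_+tE|z^Te|$. Couple the observations separately. For $t=c_1(m+1)/n$ with $c_1$ small, Markov's inequality gives the first coupling.

For the second, let $\sigma>0$. We show that the Fisher information of $f_\sigma$ satisfies $I_\sigma\le Cg_+/\sigma$. Write $g=\int_0^{g_+}1\{g>c\}\,dc$, and let $\sigma A_c$ be the length of the interval $\{g>c\}$. The Cauchy–Schwarz inequality gives

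$$I_\sigma\le\frac1\sigma\int_0^{g_+}j(A_c)\,dc,\qquad j(A)=\int\frac{\{\phi(r)-\phi(r-A)\}^2}{\Phi(r)-\Phi(r-A)}\,dr.$$

The same inequality shows that $j(A)\le A$. For $A\ge1$, symmetry about $A/2$ gives

$$j(A)\le2\int\frac{\phi(r)^2}{\Phi(r)-\Phi(r-1)}\,dr\le2\int\frac{\phi(r)^2}{\phi(|r|+1)}\,dr<\infty.$$

So $j$ is bounded, as required.

The squared Hellinger distance between the two samples is at most $nt^2E(z^Te)^2I_\sigma/4\le Cnt^2/\sigma$. For $t=c_2\sqrt{\sigma/n}$ with $c_2$ small, their total variation distance is at most $1/2$, so they can be coupled to coincide with probability at least $1/2$. Using the larger of the two values of $t$ completes the proof. □
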